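# Write-Back Caches Nearly Match the Fisher Information of Every Protocol for Embedding Training on Noisy Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Large embedding tables are trained by workers that cache a few rows and write accumulated gradients back to a server. We ask whether some other use of worker memory and bandwidth, such as sketching, coding or interaction, can extract much more from the data. We study one-pass training on an arbitrary known access trace, with independent rows, unit Gaussian label noise and predictions bounded by $\gamma\le1$. Take any protocol with $n$ samples, $N$ workers, $M\ge\log_2 n$ bits of memory per worker and $B$ bits of communication. We prove that a randomized write-back cache with $O(M)$ rows per worker and $O(NM+B+\gamma^2n)$ row transfers retains, on every table entry at once, an $\Omega(1/\log^2M)$ fraction of the protocol's Fisher information. This holds for every fixed smooth network on top of the embeddings, with constants that depend only on the network and the row distributions. The result is informative when labels are noisy, $\gamma\ll1$, and the term $\gamma^2n$ is necessary up to the logarithmic loss. For fitting one table of a factorization model when the other tables are known random signs, we obtain a row-by-row comparison of estimation errors under conditions on repeated accesses. For rank one and independent accesses, we also determine the trade-off among memory, bandwidth and popularity skew up to logarithms, whenever $B\ge M+\gamma^2n$.

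## 1 Introduction

An embedding model stores one vector for each value of a categorical feature. Each sample touches only a few of these vectors, but the table is far larger than the memory of a worker. The table therefore lives on a server, and moving rows across the network can take most of the training time.

HET, the system of Miao et al. [1], addresses this with an *embedding cache*. A worker holds some rows, accumulates their gradients locally, and writes the sums back later. Miao et al. show that this converges and that it removes most of the traffic in their experiments.

This leaves open whether a cache is the right architecture. A worker could fill its memory with hashed or compressed embeddings [2], with sketches of gradients, or with raw labels. It could also question the server adaptively about arbitrary functions of the table. Any such scheme might exploit a particular network or access pattern. To rule this out, one must compare caches with all protocols, separately on each workload.

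This paper makes that comparison for one-pass training with Gaussian label noise, independent rows and a known access trace. The proof cuts an execution into phases in which a worker exchanges $O(M)$ bits. Within a phase, **any messages are dominated by a linear sketch** of effective rank $O(M)$. The worker chooses that sketch knowing only $O(M)$ bits about the table, and **any such sketch is dominated by $O(M)$ cached rows**.

Our contributions are as follows. First, we prove that caches are **nearly optimal on every trace** (Theorem 1). For a fixed smooth network, a cache matches the Fisher information of any given protocol on all entries, up to a factor $O(\log^2M)$. It uses $O(1)$ rows for each bit of memory or communication, plus $O(NM+\gamma^2n)$ row transfers. Second, we convert this into **estimation guarantees** for fitting one table of a factorization model given the others (Theorem 2). With two fields, this covers every trace in which no pair occurs more than $\gamma^{-2}$ times. Finally, we derive a **scaling law** for the rank-one case with independent accesses (Theorem 3), and we show that the term $\gamma^2n$ cannot be dropped (Proposition 1).

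## 2 Preliminary

### 2.1 Embedding Models

The table $\theta$ has independent random rows $\theta_1,\dots,\theta_m\in\mathbb R^D$. An *entry* is a pair $e=(k,d)$, and $k(e)=k$ is its row. Sample $j\in[n]$, where $n\ge2$, touches a set $S_j$ of at most $r$ rows and has label
$$y_j=g_j(\theta_{S_j})+z_j,\qquad z_j\sim\mathcal N(0,1)\text{ independent}.$$
Each $g_j$ is continuously differentiable. On the support of $\theta$ it has bounded derivatives and satisfies $|g_j|\le\gamma$, where $0<\gamma\le1$. The *trace* $(S_j)$ and the functions $g_j$ are arbitrary and known to all parties. We write $f_e=(\partial_eg_j(\theta))_{j\in[n]}$.

For a set $T$ of rows, let
$$\varphi^T_{j,e}=\mathbb E[\partial_eg_j\mid\theta_T]$$
be the derivative with the other rows averaged out. We assume that some finite $\kappa\ge1$ satisfies
$$\|\varphi^T_{j,e}\|_\infty^2\le\kappa\,\mathbb E(\varphi^T_{j,e})^2\quad\text{for all }j,e,T.\tag{1}$$

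**Shared networks.** In the main example, the rows form $r$ fields and are identically distributed on $[-1,1]^D$ within each field. Each sample takes one row from every field, and $g_j=\gamma g$ for one $C^2$ function $g:[-1,1]^{rD}\to[-1,1]$. Up to relabeling, only $2^rrD$ functions occur in (1). So (1) holds automatically, with $\kappa$ depending only on $g$ and the row distributions.

### 2.2 Distributed Training

**Protocols.** The samples are divided into $N$ streams, one for each worker. A worker has an $M$-bit state and can read its current position and current label. It moves only forward, and it stays on the last sample once it gets there. Throughout, $M\ge\max(2,\log_2n)$ is an integer.

In an *exchange*, the server picks a worker and sends it one bit. The worker updates its state arbitrarily, advances as far as it wishes, and replies with one bit. An *$(M,B)$-protocol* makes at most $B$ exchanges, and $\Pi$ denotes its transcript.

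Computation and server memory are unlimited. All parties share a random string $\xi$ that is independent of everything else. The server may also hold any side information $W$ about the table, even $W=\theta$. The noise $z$ is independent of $\omega=(\theta,W,\xi)$.

**Information.** For fixed $W$ and $\xi$, the law of $\Pi$ depends on $\theta$ through the labels. Its score for entry $e$ is $\mathbb E[\langle f_e,z\rangle\mid\omega,\Pi]$, so its average Fisher information is
$$J_e=\mathbb E\big(\mathbb E[\langle f_e,z\rangle\mid\omega,\Pi]\big)^2.\tag{2}$$
Seeing all labels would give $\mathbb E\|f_e\|^2$. When $W=\theta$, the server holds a checkpoint, and $J_e$ measures how well it can detect a small departure of entry $e$ from that checkpoint.

We use the van Trees inequality [3] in the following form. Suppose that $\theta_e$ is independent of the pair consisting of $W$ and the other entries. Suppose also that it has a $C^1$ density on a compact interval, vanishing at the endpoints, with Fisher information $J_0$. Then every estimate computed by the server satisfies
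$$\mathbb E(\hat\theta_e-\theta_e)^2\ge1/(J_e+J_0).\tag{3}$$
This is the scalar inequality, applied conditionally and followed by Jensen's inequality.

### 2.3 Problems and Opportunities

**Communication cost.** The analyses of HET [1], CAFE [2] and Persia [4] give convergence bounds for particular algorithms. Lower bounds on data movement go back to Hong and Kung [5] and include tensor factorization kernels [6]. They count movements of indivisible words during a prescribed computation. We borrow their division of an execution into phases, but we allow arbitrary encodings and arbitrary estimators.

**Statistical limits.** Lower bounds under memory or communication constraints are known for many specific families, including mean estimation, distribution estimation and tensor PCA [7–11]. The use of Fisher information for this purpose appears in [9, 11]. Hadar et al. [12] treat interaction between two parties that hold correlated i.i.d. sequences. In our setting the server's data are functions of a shared table, so one fetched row can serve many samples. To our knowledge, earlier work does not identify a near-optimal architecture for arbitrary traces and nonlinear models.

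**Tools.** Two earlier ideas are essential here. Girish, Sinha, Tal and Wu [13] "clean" a Gaussian protocol by revealing directions of large conditional variance, and they bound the resulting center of mass. The first half of the proof of Lemma 2 is a version of their argument. Blei [14] and Blei and Janson [15] relate the tails of a Rademacher chaos to the densest parts of its index set. Lemma 3 is a weighted form of that principle for general product spaces. We prove both lemmas in full.

## 3 Cache Design

### 3.1 Cache Management

A *cache schedule* divides the streams into blocks $I_1,\dots,I_P$ of consecutive samples and assigns a set $T_p$ of rows to block $I_p$. Its *capacity* is $\max_p|T_p|$ and its *traffic* is $\sum_p|T_p|$. A schedule may depend on the trace and on $\xi$. It does not depend on the table or the labels.

### 3.2 Read/write Protocols

The worker processes block $I_p$ in three steps.

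1. **Fetch.** Read the rows $T_p$ of the server's checkpoint. Set $G_e=0$ for each of their entries.
2. **Accumulate.** For each $j\in I_p$ and each entry $e$ with $k(e)\in S_j\cap T_p$, add $\varphi^{T_p}_{j,e}y_j$ to $G_e$.
3. **Write back.** Send the sums $G_e$ to the server.

Reads and writes are stale, as in HET. Unlike HET, this cache looks ahead in the trace, keeps its rows fixed during a block, and averages out a missing row instead of fetching it.

### 3.3 Cache Information Guarantee

Define the *yield* $H_e$ of a schedule by
$$h_e(I,T)=\mathbf 1\{k(e)\in T\}\sum_{j\in I}\mathbb E(\varphi^T_{j,e})^2,\qquad H_e=\sum_ph_e(I_p,T_p).$$

**Lemma 1.** *With checkpoint $W=\theta$, the cache protocol has Fisher information at least $\mathbb EH_e$ on every entry $e$.*

*Proof.* Condition on the schedule. Let $\varphi\in\mathbb R^n$ list the coefficients used for entry $e$, with zeros where its row is not cached. The server learns $\langle\varphi,y\rangle$, so $U=\langle\varphi,z\rangle$ is a function of $(\omega,\Pi)$. By the tower property,
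$$\mathbb E[U\langle f_e,z\rangle]=\mathbb E\langle\varphi,f_e\rangle=H_e=\mathbb EU^2.$$
Cauchy–Schwarz and (2) give $H_e^2\le J_eH_e$. ∎

**Finite precision.** If rounding changes $U$ by at most $H_e/(2\sqrt{\mathbb E\|f_e\|^2})$ in $L^2$, the same calculation gives $J_e\ge H_e/9$. For a shared network, $H_e$ is either $0$ or $\Omega(\gamma^2)$, and $\mathbb E\|f_e\|^2=O(\gamma^2n)$. The functions $\varphi/\gamma$ are also Lipschitz. It therefore suffices to store each row entry and each $G_e/\gamma$ with $O(\log n)$ bits.

## 4 Optimality Analysis

### 4.1 From Messages to Sketches

Let $Z\sim\mathcal N(0,I_d)$. A deterministic *observer* adaptively asks $K$ queries about $Z$. Each query is either the indicator of a Borel set or the value of one coordinate. Let $\pi$ denote the answers.

**Lemma 2.** *There is a rule, the same for all observers, that assigns a matrix $0\preceq\Lambda\preceq I$ to $Z$ and the list of queries asked, such that $\mathbb E\operatorname{tr}\Lambda\le5K$ and, for every fixed $f\in\mathbb R^d$,*
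$$\mathbb E\langle f,\mathbb E[Z\mid\pi]\rangle^2\le(2+8\ell^2)\,\mathbb E f^\top\Lambda f,\qquad\ell=\lfloor\log_2K\rfloor+1.$$

*Proof.* **Cleaning.** We reveal extra linear measurements of $Z$, which do not affect the observer's choice of queries. Let $\mathcal V$ be the span of the directions measured so far. A coordinate query amounts to measuring the normalized projection of a basis vector onto $\mathcal V^\perp$, if that projection is nonzero.

After each query, as long as the conditional covariance of $Z$ has an eigenvalue above $4$, we measure $\langle u,Z\rangle$ for a top unit eigenvector $u$, chosen by a fixed measurable rule. This $u$ lies in $\mathcal V^\perp$, so there are at most $d$ measurements in total.

By induction, the conditional law of $Z$ is always the standard Gaussian on a translate of $\mathcal V^\perp$, conditioned on the set that agrees with the binary answers. If that set has measure $p$ in the translate, put $\Phi=\ln(1/p)$. This is the relative entropy of the unmeasured component of $Z$ with respect to the standard Gaussian on $\mathcal V^\perp$. Initially $\Phi=0$.

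A binary query increases $\Phi$ by at most $\ln2$ in expectation. Now consider a measurement $\langle u,Z\rangle$ with conditional mean $\mu$ and variance $\sigma^2$. By the chain rule, it decreases $\Phi$ in expectation by its own relative entropy $\delta$ with respect to $\mathcal N(0,1)$. Gaussians maximize entropy at a given variance, so
$$\delta\ge\tfrac12(\mu^2+\sigma^2-1-\ln\sigma^2).$$
Since $s-1-\ln s\ge s/3$ for $s\ge4$, we have $\mu^2+\sigma^2\le6\delta$ for a cleaning measurement and $\mu^2+\sigma^2\le6\delta+4$ for a coordinate query.

Let $\mathcal F_t$ contain everything revealed up to the end of the cleaning after query $t$, and put $v_t=\mathbb E[Z\mid\mathcal F_t]$. The measured directions are orthonormal, and the mean of the unmeasured component has squared norm at most $2\Phi$. Hence
$$\|v_K\|^2\le\sum_u\langle u,Z\rangle^2+2\Phi_{\rm final}.$$
Moreover, $\mathbb E[\sum\delta+\Phi_{\rm final}]$ is at most $\ln2$ times the expected number of binary queries. Therefore
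$$\mathbb E\|v_K\|^2\le\max(6\ln2,4)\,K\le5K.\tag{4}$$

**The matrix.** Let $A_t=\operatorname{Cov}(v_t\mid\mathcal F_{t-1})$. Cleaning ensures that, for every $b$,
$$\mathbb E\Big[\sum_{t\ge b}A_t\,\Big|\,\mathcal F_{b-1}\Big]=\operatorname{Cov}(v_K\mid\mathcal F_{b-1})\preceq\operatorname{Cov}(Z\mid\mathcal F_{b-1})\preceq4I.\tag{5}$$
Put
$$R_t=(I+A_1+\dots+A_t)^{-1},\qquad\Lambda_t=I-R_t,\qquad\Lambda=\Lambda_K.$$
Then $0=\Lambda_0\preceq\dots\preceq\Lambda_K\preceq I$, and $\Lambda_t$ is $\mathcal F_{t-1}$-measurable. Each $A_t$ is determined by the current conditional law and the $t$-th query. Thus $\Lambda$ depends only on $Z$ and the queries asked. By (4),
$$\mathbb E\operatorname{tr}\Lambda\le\mathbb E\sum_t\operatorname{tr}A_t=\mathbb E\|v_K\|^2\le5K.$$

Jensen's inequality and the identity $f=R_tf+\Lambda_tf$ give
$$\mathbb E\langle f,\mathbb E[Z\mid\pi]\rangle^2\le\mathbb E\sum_tf^\top A_tf\le2\,\mathbb E\sum_t\|A_t^{1/2}R_tf\|^2+2\,\mathbb E\sum_t\|A_t^{1/2}\Lambda_tf\|^2.$$
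The first sum is at most $f^\top\Lambda f$ by telescoping, because
$$R_{t-1}-R_t=R_tA_tR_t+R_tA_tR_{t-1}A_tR_t\succeq R_tA_tR_t.$$

For the second sum we use the dyadic decomposition of Rademacher and Menshov. For each dyadic interval $(a,b]\subseteq(0,K]$, let $w_{a,b}=(\Lambda_b-\Lambda_a)f$. This vector is $\mathcal F_{b-1}$-measurable. Each $\Lambda_tf$ is a sum of at most $\ell$ such vectors, all with $b\le t$. Cauchy–Schwarz and (5) give
$$\mathbb E\sum_t\|A_t^{1/2}\Lambda_tf\|^2\le\ell\sum_{(a,b]}\mathbb E\sum_{t\ge b}w_{a,b}^\top A_tw_{a,b}\le4\ell\sum_{(a,b]}\mathbb E\|w_{a,b}\|^2.$$
Finally, $0\preceq\Lambda_b-\Lambda_a\preceq I$ implies $\|w_{a,b}\|^2\le f^\top(\Lambda_b-\Lambda_a)f$. Each of the $\ell$ dyadic scales therefore contributes at most $f^\top\Lambda f$ to the last sum. ∎

### 4.2 From Sketches to Rows

**Lemma 3.** *Let $X_1,\dots,X_m$ be independent. Let $F=(F_j)$ be a finite vector in which $F_j$ is a bounded function of $X_{S_j}$, with $|S_j|\le r$. For an integer $q\ge M$, put*
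$$F_j^T=\mathbb E[F_j\mid X_T],\qquad\Psi=\max_{|T|\le2rq}\sum_j\|F_j^T\|_\infty^2.$$
*Then every fixed matrix $0\preceq\Lambda\preceq I$ with $\operatorname{tr}\Lambda\le M$ satisfies $\|F^\top\Lambda F\|_{L^q}\le20\cdot4^r\Psi$.*

*Proof.* Fix a unit vector $v$ and let $u=\langle v,F\rangle$. Every square-integrable function of $X$ has an orthogonal Hoeffding decomposition $h=\sum_Ah_A$, in which $h_A$ depends only on $X_A$. Its *degree* is the largest $|A|$ with $h_A\ne0$. We claim that
$$|\mathbb E[uhh']|\le2^r\sqrt\Psi\,\|h\|_2\|h'\|_2\tag{6}$$
whenever $h$ and $h'$ have degree at most $rq$.

Normalize both functions to have norm $1$. Let $\mathbf A$ and $\mathbf A'$ be independent random sets with $\Pr(\mathbf A=A)=\|h_A\|_2^2$ and $\Pr(\mathbf A'=A)=\|h'_A\|_2^2$.

Fix $j$. For $U\subseteq S_j$, let $h^U=\sum_{A:A\cap S_j=U}h_A$, so that $\|h^U\|_2^2=\Pr(\mathbf A\cap S_j=U)$. Define $h'^{U'}$ in the same way. The product $h^Uh'^{U'}$ does not depend on the variables in $S_j\setminus(U\cup U')$, so these variables can be integrated out of $F_j$. This gives
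$$|\mathbb E[F_jhh']|\le\sum_{U,U'\subseteq S_j}\|F_j^{U\cup U'}\|_\infty\|h^U\|_2\|h'^{U'}\|_2\le2^r\big(\mathbb E\|F_j^{\mathbf A\cup\mathbf A'}\|_\infty^2\big)^{1/2},$$
where the last step is Cauchy–Schwarz over at most $4^r$ pairs. Multiply by $|v_j|$, sum over $j$, and apply Cauchy–Schwarz again. Since $|\mathbf A\cup\mathbf A'|\le2rq$, this proves (6).

The power $u^i$ has degree at most $ri$. Taking $h=u^{i-1}$ and $h'=u^i$ in (6) gives $\|u^i\|_2\le2^r\sqrt\Psi\,\|u^{i-1}\|_2$ for $i\le q$. Hence $\mathbb Eu^{2q}\le(4^r\Psi)^q$.

Suppose next that $\Lambda$ is a projection of rank at most $M$. The unit sphere of its range has a $\frac12$-net of size at most $5^M$, and $\|\Lambda F\|\le2\max_v|\langle v,F\rangle|$ over this net. Thus
$$\mathbb E(F^\top\Lambda F)^q\le5^M4^q(4^r\Psi)^q\le(20\cdot4^r\Psi)^q.$$
A general $\Lambda$ is a convex combination of such projections, as one sees by diagonalizing it. The triangle inequality finishes the proof. ∎

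### 4.3 From Protocols to Caches

**Theorem 1 (Near-optimality of caches).** *Consider any model and trace as in Section 2.1. For every $(M,B)$-protocol there is a random cache schedule with*
$$\text{capacity}\le32rM,\qquad\text{traffic}\le32r\,(NM+2B+2\gamma^2n),$$
*such that, for every entry $e$,*
$$J_e\le\Gamma\,\mathbb EH_e,\qquad\Gamma=C\,4^rrD\kappa\log^2M,$$
*where $C$ is an absolute constant. The blocks are deterministic, there are at most $N+2(B+\gamma^2n)/M$ of them, and each has length at most $M/\gamma^2$. The sets $T_p$ are independent.*

By Lemma 1, this cache has at least a $1/\Gamma$ fraction of the protocol's information on every entry.

*Proof.* **Step 1: blocks.** Let $b_j$ be the expected number of replies sent by a worker while it is at sample $j$, so that $\sum_jb_j\le B$. Give sample $j$ the cost $b_j+\gamma^2$. In each stream, start a block with one sample and extend it as long as its total cost stays at most $M$.

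Two consecutive blocks together cost more than $M$, which gives the stated number of blocks. Every block either is a single sample or costs at most $M$. In both cases $\gamma^2|I|\le M$.

**Step 2: splitting the noise.** Write $z=(Z'+Z)/\sqrt2$ for independent standard Gaussian vectors $Z'$ and $Z$. Put
$$Y_j=g_j(\theta)+Z'_j/\sqrt2,\qquad\text{so that}\qquad y_j=Y_j+Z_j/\sqrt2.$$
Given $Y$, the labels are independent of the table.

The transcript is a function of $(\omega,z)$, and $\mathbb E[Z\mid\omega,z]=z/\sqrt2$. Hence $\mathbb E[z\mid\omega,\Pi]=\sqrt2\,\mathbb E[Z\mid\omega,\Pi]$. For any $\sigma$-field $\mathcal G$ that contains $\omega$, $Y$ and $\Pi$, Jensen's inequality gives
$$J_e\le2\,\mathbb E\langle f_e,\mathbb E[Z\mid\mathcal G]\rangle^2.\tag{7}$$

**Step 3: phases.** We take $\mathcal G$ to be the final knowledge of an analyst who starts with $(\omega,Y)$ and follows the execution by querying $Z$.

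A *phase* starts whenever a worker enters a block. The analyst knows the worker's state at that moment. Each time the worker runs during a phase, the analyst uses two binary queries to learn whether it replies $0$, replies $1$, or leaves the block first. The phase ends in one of two ways.

- The worker leaves the block. The analyst then queries its $M$-bit state.
- The worker sends its $M$-th reply of the phase, at some sample $j$. The analyst then queries $j$, the state and the coordinate $Z_j$. The analyst can now simulate this worker until it advances. A new phase starts at that point, with a known state.

The analyst thus learns $\Pi$. Each phase uses at most $K=5M$ queries, and we pad with trivial queries to reach exactly $K$.

Every phase of a block except the last contains $M$ replies, and a one-sample block has at most one phase. By Step 1, *the expected number of phases in any block is at most $2$*.

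Index a phase by its first sample $a$, and let $Z^{(a)}$ denote the coordinates from $a$ to the end of its block. The queries of the phase are functions of $Z^{(a)}$. If the phase ends at $j$, its answers constrain only $Z_a,\dots,Z_j$. By induction over the queries, the analyst's conditional law of $Z$ is therefore a product. It has one factor for each finished phase, one factor on $Z^{(a)}$ for each open phase $a$, and standard Gaussian factors elsewhere. A query changes only the factor of its own phase.

Let $\mu_a$ be the mean of a standard Gaussian $Z^{(a)}$ conditioned on the answers of phase $a$, extended by zeros to a vector in $\mathbb R^n$. Set $\mu_a=0$ if no phase starts at $a$. Consider the Doob martingale of $\langle f_e,Z\rangle$ along the analyst's queries. Its increments within phase $a$ sum to $\langle f_e,\mu_a\rangle$. The phase of each query is known before the query is answered, so these sums are orthogonal. By (7),
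$$J_e\le\sum_IJ_e^I,\qquad J_e^I:=2\sum_{a\in I}\mathbb E\langle f_e,\mu_a\rangle^2.\tag{8}$$

Fix a block $I$, and from now on restrict all vectors to $I$. For $a\in I$, condition on $\omega$, on $Y$, on the coordinates of $Z$ in the other streams, and on the coordinates before $a$ in this stream. This determines whether a phase starts at $a$. If one does, $Z^{(a)}$ is standard Gaussian, and the bits that the server sends during the phase are determined by the earlier answers.

Lemma 2 therefore applies and gives a matrix $\Lambda_a$, which we extend by zeros to $I$. Put $t_a=1+\operatorname{tr}\Lambda_a/M$. Summing over the phases that occur in $I$, we obtain
$$J_e^I\le(4+16\ell^2)\,\mathbb E\sum_af_e^\top\Lambda_af_e,\qquad\mathbb E\sum_at_a\le2\Big(1+\frac{5K}M\Big)=52.\tag{9}$$

**Step 4: a sketch knows little about the table.** The *script* of a phase consists of its first sample, its initial state, and the bits it receives, padded to length $M$. There are at most $n2^{2M}\le2^{3M}$ scripts in $I$.

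Any fixed script $\alpha$ can be run on $(\xi,Y_I,Z_I)$ without a server. The rule of Lemma 2 then gives a matrix $\Lambda_\alpha$ that is a function of $(\xi,Y_I,Z_I)$ alone. If phase $a$ occurs with script $\alpha$, then the same queries are asked, so $\Lambda_a=\Lambda_\alpha$.

Fix weights $\lambda_e\ge0$. Take fresh independent uniform signs $s_e$, and define
$$F=\sum_e\sqrt{\lambda_e}\,s_ef_e,\qquad X_k=\big(\theta_k,(s_e)_{k(e)=k}\big).$$
The $X_k$ are independent, and $F_j$ depends only on $X_{S_j}$. Moreover,
$$F_j^T=\sum_{e:\,k(e)\in T\cap S_j}\sqrt{\lambda_e}\,s_e\varphi^T_{j,e}.$$
This sum has at most $rD$ terms, so (1) gives
$$\sum_{j\in I}\|F_j^T\|_\infty^2\le rD\kappa\sum_e\lambda_eh_e(I,T).$$
Set $q=16M$ and
$$\Delta=20\cdot4^rrD\kappa\max_{|T|\le32rM}\sum_e\lambda_eh_e(I,T).$$
We will show that
$$\mathbb E\sum_aF^\top\Lambda_aF\le105\,\Delta.\tag{10}$$
We may assume $\Delta>0$, since otherwise $F=0$.

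Put $t_\alpha=1+\operatorname{tr}\Lambda_\alpha/M\le2^{M+1}$ and $U_\alpha=F^\top\Lambda_\alpha F/t_\alpha$. Let $\mathbb Q$ be the law of $(X,\xi,Y_I,Z_I)$ in which $Y_I$ is replaced by an independent $\mathcal N(0,\frac12I)$ vector. Under $\mathbb Q$, the matrix $\Lambda_\alpha/t_\alpha$ is independent of $X$ and has trace at most $M$. Lemma 3 gives $\mathbb E_{\mathbb Q}U_\alpha^q\le\Delta^q$, and hence
$$\mathbb E_{\mathbb Q}[U_\alpha^2\mathbf 1\{U_\alpha>2\Delta\}]\le4\Delta^22^{-q}.$$
The true law $\mathbb P$ of the same variables satisfies
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=\mathbb E\exp\Big(2\sum_{j\in I}g_j^2\Big)\le e^{2M}.$$
Cauchy–Schwarz now gives $\mathbb E[U_\alpha\mathbf 1\{U_\alpha>2\Delta\}]\le2\Delta e^M2^{-8M}$. Distinct phases have distinct scripts, so by (9),
$$\begin{aligned}\mathbb E\sum_aF^\top\Lambda_aF&\le2\Delta\,\mathbb E\sum_at_a+2^{M+1}\sum_\alpha\mathbb E[U_\alpha\mathbf 1\{U_\alpha>2\Delta\}]\\&\le104\Delta+4\Delta(e/16)^M\le105\Delta.\end{aligned}$$
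This proves (10).

**Step 5: one cache for all entries.** The signs are independent of the execution, so averaging over them turns $F^\top\Lambda_aF$ into $\sum_e\lambda_ef_e^\top\Lambda_af_e$. Thus (9) and (10) give
$$\sum_e\lambda_eJ_e^I\le\Gamma\max_{|T|\le32rM}\sum_e\lambda_eh_e(I,T)\qquad\text{for every }\lambda\ge0.$$
Apply the minimax theorem to the finite game with payoff $\Gamma h_e(I,T)-J_e^I$. It gives a distribution on sets of size at most $32rM$ such that $\Gamma\,\mathbb Eh_e(I,T)\ge J_e^I$ for every $e$.

Draw one set independently for each block and sum using (8). The traffic is at most $32rM$ times the number of blocks. ∎

## 5 Consequences for Factorization Models

Fisher information is a local measure that treats the other entries as known. We now pass to estimation error in the rank-$D$ *factorization model*. There are $r\ge2$ fields, each sample has one row from each field, and
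$$g_j(\theta)=\frac\gamma D\sum_{d=1}^D\prod_{k\in S_j}\theta_{k,d}.$$
For $r=2$ this is the dot-product model of users and items.

The entries of field 1 are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, so $J_0=\pi^2$. All other entries are independent uniform signs, and they form the server's side information. The task is to fit the first table, as in one step of alternating least squares. The lower bounds below also hold for training from scratch, where the server knows less.

Condition (1) holds with $\kappa=8$. In this section, constants may depend on $r$ and $D$.

Call sample $j\in I_p$ a *full hit* if $S_j\subseteq T_p$. For a row $k$ of field 1, let $x_k$ count the full hits that contain it. Every entry $e$ of this row has $H_e=(\gamma/D)^2x_k$.

We use two Chernoff bounds. If $X$ is a sum of independent variables in $[0,1]$ and has mean $\mu$, then
$$\Pr(X\le\mu/2)\le e^{-\mu/8},\qquad\Pr(X\ge2\mu+u)\le e^{-u}.\tag{11}$$

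### 5.1 End-to-end Comparison

**Lemma 4.** *Suppose that $D=1$, or that no tuple $S_j$ occurs more than $\gamma^{-2}$ times. Then a deterministic cache schedule estimates every row $k$ of field 1 with $x_k>0$ to mean squared error at most $2D^3/(\gamma^2x_k)$.*

*Proof.* Let $\psi_{j,d}=\prod_{l\in S_j\setminus\{k\}}\theta_{l,d}$. Up to a known factor, the write-backs for entry $(k,d)$ sum to $\sum_j\psi_{j,d}y_j$, taken over the full hits of $k$. Computing them requires no value from field 1. The server outputs
$$\hat\theta_{k,d}=\frac D{\gamma x_k}\sum_j\psi_{j,d}y_j=\theta_{k,d}+\frac1{x_k}\sum_{d'\ne d}\sum_j\theta_{k,d'}\psi_{j,d}\psi_{j,d'}+\frac D{\gamma x_k}\sum_j\psi_{j,d}z_j.$$
The last term has variance $D^2/(\gamma^2x_k)$ and is orthogonal to the middle term. The middle term vanishes if $D=1$. Otherwise its summands are orthogonal unless they have the same $d'$ and the same tuple, so its second moment is at most $D/(\gamma^2x_k)$. Summing over $d$ gives the result. ∎

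**Theorem 2 (Row-by-row comparison).** *In the factorization model, suppose that $D=1$ or that no tuple occurs more than $\gamma^{-2}$ times. Let an $(M,B)$-protocol estimate each row $k$ of field 1 with mean squared error $\varepsilon_k$. Then there is a deterministic cache schedule with*
$$\text{capacity }O(M\log^2M\log n),\qquad\text{traffic }O\big((NM+B+\gamma^2n)\log^2M\log n\big),$$
*that has error $O(\varepsilon_k\log^2M)$ simultaneously on the following rows of field 1:*

- *every row, if $r=2$;*
- *every row $k$ that occurs at most $1/(\gamma^2\varepsilon_k)$ times in each window of at most $M/\gamma^2$ consecutive samples of a stream, if $r\ge3$.*

*Proof.* If $\varepsilon_k\ge1/(2\pi^2)$, the estimate $0$ suffices. For each remaining row put $\tau_k=1/(\gamma^2\varepsilon_k)\ge\gamma^{-2}$. By (3), its entries have $J_e\ge1/(2\varepsilon_k)$. The schedule of Theorem 1 therefore has $\mathbb Ex_k\ge\tau_k/(2\Gamma)$. There are at most $n$ such rows, since each must occur in the trace.

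Let $\nu=\lceil16\Gamma\ln(4n)\rceil$. In each block, cache the union of $\nu$ independent copies of $T_p$.

Suppose first that row $k$ satisfies the window condition. Credit it with its full hits under each copy in each block. These credits are independent and lie in $[0,\tau_k]$, and their total has mean at least $\nu\tau_k/(2\Gamma)$. By (11), the total is at least $\nu\tau_k/(4\Gamma)$ except with probability $1/(4n)$. The union has at least a $1/\nu$ fraction of this total as full hits, so $x_k\ge\tau_k/(4\Gamma)$.

For $r=2$ we remove the window condition. Call a row *heavy* in a block if it occurs there more than $\gamma^{-2}$ times, and *light* otherwise. A block has at most $2M$ heavy rows, and we add them all to the cache. We also add $\nu$ independent copies of a set $T_p'$ that contains each light row $l$ independently with probability $\Pr(l\in T_p)$.

Where $k$ is light, we credit it as before, and each credit is at most $\gamma^{-2}$. Where $k$ is heavy, we credit it, for each copy, with its samples whose other row is heavy or lies in $T_p'$. This does not lower the expected credit. Grouped by light partner, these credits are independent terms of size at most $\gamma^{-2}$. Samples with a heavy partner contribute constant terms of size $1$. The same Chernoff bound therefore applies.

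By (11), the copies of $T_p'$ have total size $O(\nu M)$ except with probability $1/(4n)$ for each block. A union bound over rows and blocks leaves positive probability that all requirements hold. Fix such an outcome. Lemma 4 then gives error at most $8D^3\Gamma\varepsilon_k$. ∎

### 5.2 Scalability

Let $N=D=1$. Draw the trace at random: each sample picks its row in each field independently, according to popularities $p_1\ge p_2\ge\cdots$. The goal is to estimate the $L$ most popular rows of field 1, where $L\ge M$. Assume that $p_{\lceil L/2\rceil}\le\beta p_L$ for a constant $\beta$, as holds for uniform and power-law popularities. Put
$$\rho=p_1+\dots+p_M,\qquad\eta=\min\Big\{1,\ \frac ML\,\rho^{\,r-1}+\frac B{nLp_L}\Big\}.$$
Below, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(mn)$ and constants that depend on $r$ and $\beta$.

**Theorem 3 (Scaling law).** *In this setting, let $B\ge M+\gamma^2n$. With probability $1-O(1/n)$ over the trace, every $(M,B)$-protocol satisfies*
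$$\max_{k\le L}\varepsilon_k=\tilde\Omega\Big(\frac1{1+\eta\,\gamma^2np_L}\Big),$$
*and a cache schedule with capacity $rM$ and traffic at most $2rB$ attains the same bound with $\tilde O$ in place of $\tilde\Omega$.*

*Proof.* Put $\tau=\eta np_L$.

*Lower bound.* Let $\mathcal B$ be the rows $\lceil L/2\rceil,\dots,L$ of field 1, and fix $T$ with $|T|\le32rM$. By monotonicity, $T$ has popularity at most $32r\rho$ in each field. A sample is thus a full hit on a row of $\mathcal B$ with probability $O(Mp_L\rho^{r-1})$.

Apply (11) with a union bound over all intervals $I$ and all such $T$. With probability at least $1-1/n$, every pair $(I,T)$ has
$$O\big(|I|Mp_L\rho^{r-1}+M\log(mn)\big)$$
full hits on $\mathcal B$. The schedule of Theorem 1 has $O(B/M)$ blocks. Hence every protocol satisfies
$$\sum_{k\in\mathcal B}J_k\le\gamma^2\,\tilde O(nMp_L\rho^{r-1}+B).$$
This sum is also at most $\gamma^2$ times the number of samples that meet $\mathcal B$. With probability at least $1-1/n$, that number is $O(nLp_L+\log n)$. Some $k\in\mathcal B$ therefore has $J_k=\tilde O(1+\gamma^2\tau)$, and (3) gives the lower bound.

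*Upper bound.* If $\gamma^2\tau\le C'\log n$ for a large constant $C'$, output $0$. Otherwise $\tau>C'\log n$ and $L\le1/p_L\le\gamma^2n\le\min(B,n)$. At least one of
$$np_L\rho^{r-1}M/L\qquad\text{and}\qquad\min(np_L,B/L)$$
is at least $\tau/2$.

In the first case, cut the stream into $\lceil L/M\rceil$ nearly equal blocks. In each block, cache the $M$ most popular rows of each of the fields $2,\dots,r$, together with the next group of at most $M$ target rows.

In the second case, give each of the first $\lceil B/L\rceil$ occurrences of each target row its own block, with cache $S_j$. Leave the cache empty elsewhere.

In both cases the traffic is at most $2rB$. By (11), with probability at least $1-1/n$, every target row has $\Omega(\tau)$ full hits. Lemma 4 finishes the proof. ∎

Up to logarithms, $\eta$ is thus the fraction of the relevant data that the best system can use. For uniform popularity over $L$ rows it equals $\min\{1,(M/L)^r+B/n\}$, so the cache ratio is raised to the order of the interaction. For a power law with exponent above $1$, we have $\rho=\Theta(1)$ and this penalty disappears. The first term of $\eta$ is attained by pinning the popular context rows and *rotating* the target rows, much like partition swapping in graph embedding systems [16].

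### 5.3 Sensitivity to Signal Strength

Labels carry information about the table, so a worker can sometimes learn a row from its stream instead of fetching it. This is the source of the term $\gamma^2n$ in Theorem 1.

**Proposition 1.** *In the factorization model with $r=2$ and $N=D=1$, for every $\gamma\in(0,1]$ and infinitely many $n$, there are a trace, a row $k$ and a protocol with $M,B=O(\log n)$ such that every cache schedule with $\mathbb EH_k\ge J_k/\Gamma$ has expected traffic $\Omega(\gamma^2n/\Gamma)$.*

*Proof.* Let field 1 have two rows $u$ and $k$, let field 2 have $L$ rows, and put $b=\lceil\gamma^{-2}\rceil$. For each row $l$ of field 2, the trace contains $b$ copies of $(u,l)$ followed by one copy of $(k,l)$. Then $L=\Theta(\gamma^2n)$.

The worker sums the signs of the first $b$ labels of each group, multiplies the result by the sign of the last label, and adds the product to a counter. It sends the counter at the end. This takes $O(\log n)$ bits of memory and of communication.

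Let $\chi(x)=\mathbb E\operatorname{sign}(x+z)$ for $z\sim\mathcal N(0,1)$. This function is odd, and its derivative on $[-1,1]$ lies between two positive constants. Given $\theta$, the counter has mean $Lb\,\chi(\gamma\theta_u)\chi(\gamma\theta_k)$ and variance $O(L(b+b^2\gamma^2))=O(Lb)$. The Cramér–Rao inequality gives
$$J_k=\Omega(Lb\gamma^4\,\mathbb E\theta_u^2)=\Omega(\gamma^2L).$$
Each full hit on $k$ needs a different row of field 2, so $H_k$ is at most $\gamma^2$ times the traffic. ∎

## 6 Conclusion

For one-pass training with independent rows, Gaussian label noise and a fixed smooth network, a write-back row cache matches the Fisher information of every protocol on every trace, up to logarithmic factors and $O(NM+\gamma^2n)$ extra row transfers. In this setting, and to this accuracy, designing a protocol reduces to deciding which rows to hold together and when.

Three questions remain open. Our general schedules use the trace in advance and come from a minimax argument, and we give no efficient or online rule for finding them. Our matching error bounds fit one table given the others, and for joint training from scratch we prove only the lower bounds. Finally, the best protocol at bandwidth below $\gamma^2n$ is not determined here, although Proposition 1 shows that it need not be a cache.
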